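# Exact Limit Sets and Drift Thresholds for Adaptive Estimation in Reproducing Kernel Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RKHS embedding method of Bobade, Majumdar, Pereira, Kurdila and Ferris estimates an unknown function online along a path $s(t)$. This paper determines its worst case behavior over all paths in $\mathbb R^d$, $d\ge2$, that come to rest under a decreasing envelope, $|s(t)|\le\rho(t)$. Let $m=\sup\{j\in\mathbb N_0:\int\rho^{2j}\,dt=\infty\}$. For Gaussian kernels, and for Sobolev kernels of order above $d/2+m+2$, the paper 1) shows that for $1\le m<\infty$ the possible limit sets of the function error are exactly the continua in an explicit family of spheres of dimension $\binom{d+m}{d}-2$, 2) shows that a finite dimensional approximation, whose basis attains all values and gradients at the rest point, stays bounded on all such paths if and only if it can match the Taylor expansion of the unknown function through order $m$, and 3) constructs one smooth path, depending only on $d$ and $\rho$, that produces the full spheres and the unbounded drift for all these kernels, gains and bases at once. On a slowly traversed closed track, every even dimensional space of Lipschitz functions without a common zero drifts, for all Lipschitz road profiles outside a hyperplane. This drift can attain the largest possible order, $\sqrt t$.

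## 1. Introduction

### 1.1 Motivation: A Mapping Vehicle that Comes to Rest

In the road mapping model of [1, Section 5], a vehicle at the measured position $s(t)$ excites its suspension through an unknown height $f$:

$$\dot x=Ax+Bf(s(t)).\tag{1.1}$$

Here $x\in\mathbb R^{n_x}$, the matrix $A$ is Hurwitz, $B\in\mathbb R^{n_x}\setminus\{0\}$, and $f$ belongs to a reproducing kernel Hilbert space (RKHS) $H$ with kernel functions $k_s$. The estimator is

$$\dot{\hat x}=A\hat x+B\hat f(t)(s(t)),\qquad \dot{\hat f}=\Gamma^{-1}k_{s(t)}B^TP(x-\hat x),\tag{1.2}$$

where $A^TP+PA=-Q<0$ and $\Gamma$ is positive, bounded and boundedly invertible. We write $\tilde x=x-\hat x$ and $\tilde f=f-\hat f$.

Theorem 2 of [1] states that the error equations are stable and that $\tilde x\to0$. Theorem 4 of [1] states that finite dimensional approximations $\hat f_n$ converge to $\hat f$ on bounded time intervals. We ask how much more is true. Does $\hat f(t)$ settle down, perhaps to a wrong map? Does $\hat f_n(t)$ remain bounded?

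The most favorable case would seem to be a vehicle that comes to rest, with no noise and with $f\in H$. We show that both answers can be negative even then, and that they change at an infinite sequence of thresholds in the rate at which the vehicle stops.

### 1.2 Related Research

#### 1.2.1 RKHS Embedding

The excitation condition in [1] bounds $\int_t^{t+\Delta}k_{s(\tau)}\otimes k_{s(\tau)}\,d\tau$ below by a positive multiple of the identity. This operator has finite trace, so the condition requires $\dim H<\infty$. Partial excitation conditions, which give convergence on an excited subspace, are studied in [2, 3]. Approximation rates, with constants exponential in time, are derived in [4]. For related nonparametric laws, [5] identifies the limit as a minimum norm interpolant, provided that a limit exists and interpolates the data. These results do not describe the limit set of an unexcited estimate.

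#### 1.2.2 Partial Convergence and Parameter Drift

Boyd and Sastry [6] describe the subspace that a finite dimensional parameter error approaches when excitation is insufficient. Drift and bursting under disturbances are classical [7, 8, 9], and [7, 8] include examples with decaying regressors. In those examples the disturbance is chosen as a function of time. Here the only disturbance is a fixed approximation error in space, and our path is chosen before the unknown function or the basis. To our knowledge, neither the classification of limit sets nor the Taylor criterion for drift has appeared before.

#### 1.2.3 Adiabatic Transport and Holonomy

The geometric tools that we use are known. Slow evolutions follow parallel transport, as shown by Kato [10] and, for contracting evolutions, by Avron, Fraas, Graf and Grech [11]. Lemma 1 is a version of this principle on an infinite time interval. Covariant derivatives of curvature generate infinitesimal holonomy [12], and holonomy is used as a means of control in [13]. Producing bracket motions by small loops goes back to [14, 15]; see also [16]. Our task is to find exactly which of these motions can be sustained under a given envelope.

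### 1.3 Overview of Our Results

Theorem 1 confines the limit set of $\tilde f$ to a sphere determined by the derivatives of the kernel through order $m$. Theorem 2 shows that this is sharp. Theorem 3 gives the criterion for boundedness of $\hat f_n$.

For $\rho(t)=(1+t)^{-\beta}$ we have $m=\lfloor1/(2\beta)\rfloor$. The table shows the conclusions for the Gaussian kernel on $\mathbb R^2$. Its last column is the least number of centers, not all collinear, for which $\hat f_n$ is bounded for every $f\in H$ and every path under the envelope.

| Envelope | $m$ | Largest limit set of $\tilde f$ | Centers needed |
|---|---|---|---|
| $\beta>1/2$ | 0 | a point | 3 |
| $1/4<\beta\le1/2$ | 1 | a circle | 3 |
| $1/6<\beta\le1/4$ | 2 | a 4-sphere | 6 |
| $1/8<\beta\le1/6$ | 3 | an 8-sphere | 10 |
| $\rho=1/\log(e+t)$ | $\infty$ | a whole sphere of $\{g\in H:g(0)=0\}$ | no finite number |

Theorem 4 bounds the approximation error by a quantity that grows at most like $\sqrt t$. Theorem 5 shows that this growth occurs on a closed track such as that of [1].

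The upper bounds cover the autonomous plant of [1], in which $s=x$. The lower bounds treat the position in (1.1) as a freely prescribed signal. We do not claim that our paths solve the single input equation $\dot x=Ax+Bf(x)$.

## 2. Reproducing Kernel Hilbert Space

Let $H$ be a real RKHS on $\Omega$ for which $s\mapsto k_s\in H$ is bounded and continuous. For a closed subspace $V$, let $\Pi_V$ be the orthogonal projection and put $k^V_s=\Pi_Vk_s$.

In the equivalent inner product $(\Gamma\cdot,\cdot)$, the kernel functions of $H$ and $V$ are $\Gamma^{-1}k_s$ and $(\Pi_V\Gamma\Pi_V^*)^{-1}\Pi_Vk_s$. These are the update directions in [1]. We use this inner product from now on, so that $\Gamma=\mathrm{Id}$. The estimator and its approximations are then all instances of

$$\dot{\tilde x}=A\tilde x+B(f-\hat f)(s),\qquad \dot{\hat f}=e\,k^V_s,\qquad e=B^TP\tilde x,\qquad \hat f\in V.\tag{2.1}$$

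We add a subscript $n$ when $V=H_n$ has dimension $n$. For each $h\in V$,

$$\frac d{dt}\big(\tilde x^TP\tilde x+\|\hat f-h\|^2\big)=-\tilde x^TQ\tilde x+2e\,(f-h)(s)\le-\tfrac12\tilde x^TQ\tilde x+C|(f-h)(s)|^2.\tag{2.2}$$

The *limit set* of a curve consists of its norm limits along sequences $t_i\to\infty$. A *continuum* is a nonempty compact connected set. Until Section 5, $\Omega$ is an open neighborhood of $0$ in $\mathbb R^d$ and $d\ge2$.

**Definition 1.** An *envelope* is a nonincreasing function $\rho:[0,\infty)\to(0,\infty)$ that tends to zero, with $\{|s|\le\rho(0)\}\subset\Omega$. Its *order* is

$$m=\sup\Big\{j\in\mathbb N_0:\int_0^\infty\rho^{2j}dt=\infty\Big\}.$$

A *$\rho$-path* is a continuous path with $|s(t)|\le\rho(t)$ for all $t$.

**Definition 2.** For finite $m$, the space $H$ is *$m$-regular* if $s\mapsto k_s$ is $C^{m+2}$ near $0$. It is *$\infty$-regular* if this map is real analytic near $0$ and no nonzero element of $H$ vanishes to infinite order at $0$. A subspace $V$ is *$j$-complete* if every polynomial of degree at most $j$ is the degree $j$ Taylor polynomial at $0$ of an element of $V$.

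Neither property depends on $\Gamma$, and regularity passes to closed subspaces. Define

$$Z_j(V)=\{g\in V:\partial^\alpha g(0)=0\text{ for }|\alpha|\le j\},\qquad J_j(V)=Z_0(V)\ominus Z_j(V).$$

We omit $V$ when it is clear. Since $\partial^\alpha g(0)=(g,\partial^\alpha k^V_0)$, the vectors $\partial^\alpha k_0^V$ with $|\alpha|\le j$ span $V\ominus Z_j$. They are independent exactly when $V$ is $j$-complete. In the $\infty$-regular case $Z_\infty=\{0\}$, and $J_\infty=Z_0$ is the closure of $\bigcup_jJ_j$.

For $g\in Z_0(H)$ put

$$\mathbb S(g)=\{g'\in Z_0:\ \Pi_{Z_m}g'=\Pi_{Z_m}g,\ \|g'\|=\|g\|\}.$$

This is a sphere of radius $\|\Pi_{J_m}g\|$ in a translate of $J_m$. If $1\le m<\infty$, $H$ is $m$-complete and the radius is positive, its dimension is $\binom{d+m}{d}-2$.

### Example: The Exponential Kernel

For $k(s,y)=e^{-|s-y|^2/2\sigma^2}$ on a connected $\Omega$, the space $H$ is $\infty$-regular. The span of the kernel functions at centers $y_i$ consists of the functions $e^{-|s|^2/2\sigma^2}\sum_ic_ie^{s\cdot y_i/\sigma^2}$. It is therefore $j$-complete exactly when no nonzero polynomial of degree at most $j$ vanishes at all the centers. In particular, $H$ is $j$-complete for every $j$.

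### Example: Sobolev and Multiscale Kernels

Suppose that $H$ is the Sobolev space $H^r(\mathbb R^d)$ with an equivalent norm. This holds for Matérn kernels and for the multiscale kernels of [1, Section 2.1]. If $r>d/2+m+2$, the Fourier transform shows that $s\mapsto\delta_s\in H^{-r}$ is $C^{m+2}$, so $H$ is $m$-regular. Since $C_c^\infty\subset H$, it is also $(m+2)$-complete.

## 3. Stability and Limit Sets

### 3.1 The Upper Bound

**Theorem 1.** *Let $\rho$ have order $m$, let $H$ be $m$-regular, and let $V=H$ and $f\in H$. On every $\rho$-path, the limit set of $\tilde f$ lies in $\mathbb S(g)$ for some $g\in Z_0$. If $m<\infty$, it is a continuum. If $m=0$, then $\tilde f(t)$ converges in $H$.*

*Proof.* By (2.2) with $h=f$, the errors are bounded, $\tilde x\in L^2$, and $\tilde x^TP\tilde x+\|\tilde f\|^2$ converges. Since $\dot{\tilde x}$ is bounded, $\tilde x\to0$. Hence $\|\tilde f\|$ converges and $\dot{\tilde f}\to0$. Integrating the state equation over $[t,t+1]$ gives $B\tilde f(t)(0)\to0$. Thus all limit points lie in $Z_0$ and have the same norm. This settles $m=\infty$.

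For finite $m$, Taylor's formula gives

$$\|\Pi_{Z_m}k_s\|\le C|s|^{m+1}.\tag{3.1}$$

Both $e$ and $\rho^{m+1}$ are in $L^2$, so $\Pi_{Z_m}\dot{\tilde f}$ is integrable and $\Pi_{Z_m}\tilde f$ converges. As $Z_m$ has finite codimension, the curve $\tilde f$ is precompact, and its limit set is a continuum. For $m=0$ the set $\mathbb S(g)$ is a point. ∎

### 3.2 Slow Paths

Write $u\wedge v$ for the skew operator $g\mapsto u(v,g)-v(u,g)$, and put

$$\kappa(s)=\|k_s^V\|,\qquad \nu(s)=k_s^V/\kappa(s),\qquad \varphi(s)=f(s)/\kappa(s).$$

Consider a $C^1$ path on $[t_0,\infty)$ in a set where $k^V$ and $f$ are bounded and Lipschitz and $\kappa$ is bounded away from zero. Define

$$\dot U=(\dot\nu\wedge\nu)U,\quad U(t_0)=\mathrm{Id},\qquad \mu=U^*\dot\nu,\qquad c(t)=-\int_{t_0}^t\varphi\mu\,d\tau .$$

The operator $U$ is orthogonal and maps $\nu_*=\nu(s(t_0))$ to $\nu$. Thus $\mu$ and $c$ are orthogonal to $\nu_*$. The *transport* is the affine isometry $T(t)p=U(t)(p+c(t))$. It maps $\nu_*^\perp$ onto $\nu^\perp$ and satisfies

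$$\frac d{dt}Tp=(\dot\nu\wedge\nu)Tp-\varphi\dot\nu.\tag{3.2}$$

We write a solution of (2.1) uniquely as

$$\hat f=(\varphi-\zeta)\nu+T(t)z,\qquad \zeta\in\mathbb R,\quad z\perp\nu_*.\tag{3.3}$$

Substitution gives

$$\dot{\tilde x}=A\tilde x+\kappa\zeta B,\qquad \dot\zeta=-\kappa e+u,\qquad \dot z=\zeta\mu,\qquad u=\dot\varphi-(\mu,c+z).\tag{3.4}$$

**Lemma 1.** *There are $C,\lambda>0$, depending only on $A,B,Q$ and the bounds above, such that $Y=(\tilde x,\zeta)$ satisfies*

$$|Y(t)|\le Ce^{-\lambda(t-t_1)}|Y(t_1)|+C\int_{t_1}^te^{-\lambda(t-\tau)}|u(\tau)|\,d\tau,\qquad t\ge t_1\ge t_0.\tag{3.5}$$

*If $(1+\|c\|)\dot s\in L^2$, then $Y\to0$ and $z$ has a limit $z_\infty$. If also $f=0$, then $z_\infty$ depends linearly on $X=(\tilde x(t_0),\hat f(t_0))$, and*

$$\|z_\infty-z(t_0)\|\le C\big(\|\dot s\|_{L^2}+\|\dot s\|_{L^2}^2\big)\|X\|.\tag{3.6}$$

*Proof.* Let $\mathcal L=\tilde x^TP\tilde x+\zeta^2-\epsilon\zeta B^T\tilde x$. Then

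$$\dot{\mathcal L}=-\tilde x^TQ\tilde x-\epsilon\kappa|B|^2\zeta^2+\epsilon\kappa eB^T\tilde x-\epsilon\zeta B^TA\tilde x+(2\zeta-\epsilon B^T\tilde x)u.$$

For small $\epsilon>0$, $\mathcal L$ is comparable to $|Y|^2$ and $\dot{\mathcal L}\le-2\lambda\mathcal L+C\sqrt{\mathcal L}\,|u|$. This proves (3.5).

We have $\|\mu\|+|\dot\varphi|\le C|\dot s|$. Put $\epsilon_1=\|\mu\|_{L^2(t_1,\infty)}$. The inequalities of Cauchy–Schwarz and Young give

$$\int_{t_1}^t\|\dot z\|\le C\epsilon_1\big(|Y(t_1)|+\|u\|_{L^2(t_1,t)}\big),\qquad \|u\|_{L^2(t_1,t)}\le C\|(1+\|c\|)\dot s\|_{L^2}+\epsilon_1\sup_{[t_1,t]}\|z\|.$$

Choosing $t_1$ with $C\epsilon_1^2\le1/2$ shows that $z$ is bounded. Hence $u\in L^2$, $\dot z\in L^1$, and $Y\to0$ by (3.5).

If $f=0$, then $c=0$, and (2.2) gives $\|z\|\le C\|X\|$. So $|u|\le C|\dot s|\|X\|$, and the first inequality with $t_1=t_0$ gives (3.6). ∎

### 3.3 Curvature at the Rest Point

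For operator valued functions $\omega_1,\dots,\omega_d$ of $s$, consider

$$\dot T=\sum_a\dot s_a\,\omega_a(s)T.\tag{3.7}$$

The curvature and its covariant derivatives are indexed by words $I$ of length $|I|\ge2$ in the letters $1,\dots,d$:

$$R_{ab}=\partial_a\omega_b-\partial_b\omega_a-[\omega_a,\omega_b],\qquad R_{aI}=\partial_aR_I-[\omega_a,R_I].$$

We denote the affine vector field $p\mapsto\xi p+v$ by $(\xi,v)$ and identify it with the operator $\begin{pmatrix}\xi&v\\0&0\end{pmatrix}$ on $V\oplus\mathbb R$. Then (3.2) has the form (3.7), with

$$\omega_a=(\nu_a\wedge\nu,\,-\varphi\nu_a),\qquad \nu_a=\partial_a\nu.\tag{3.8}$$

For a finite dimensional $J\subset V$, let $SO(J)$ and $SE(J)$ be its groups of rotations and of orientation preserving rigid motions, acting trivially on the $J^\perp$ component. Their Lie algebras are $\mathfrak{so}(J)$ and $\mathfrak{se}(J)$.

**Lemma 2.** *Let $1\le j<\infty$, let $H$ be $j$-regular, let $f\in H$, and let $V$ be 1-complete. Let $\mathfrak g_j$ be the Lie algebra generated by the fields $R_I(0)$ of (3.8) with $2\le|I|\le j+1$.*

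*(a) We have $\mathfrak g_j\subset\mathfrak{se}(J_j)$. If $V$ is 2-complete, the linear parts of $\mathfrak g_j$ fill $\mathfrak{so}(J_j)$.*

*(b) If $f\notin V+Z_j(H)$, these fields have no common zero in $Z_0(V)$. If in addition $V$ is 2-complete, then $\mathfrak g_j=\mathfrak{se}(J_j)$.*

*Proof.* For $u(s)\perp\nu(s)$, let $\nabla_au=\partial_au-(\nu_a\wedge\nu)u$. This is the projection of $\partial_au$ onto $\nu^\perp$. Define $\nu_{aI}=\nabla_a\nu_I$. Each $\nu_I$ differs from $\partial_I\nu$ by a combination of lower derivatives of $\nu$. Hence the vectors $\nu_I(0)$ with $1\le|I|\le i$ span $J_i$.

Write $R_I=(\xi_I,v_I)$. Using $[\xi,u\wedge v]=\xi u\wedge v+u\wedge\xi v$ for skew $\xi$, we find

$$\xi_{ab}=\nu_b\wedge\nu_a,\qquad v_{ab}=(\partial_b\varphi)\nu_a-(\partial_a\varphi)\nu_b,\qquad \xi_{aI}=\nabla_a\xi_I,\qquad v_{aI}=\nabla_av_I-\varphi\,\xi_I\nu_a,\tag{3.9}$$

where $\nabla_a$ acts on wedge products by the Leibniz rule. By induction, $\xi_I$ and $v_I$ involve only vectors $\nu_{I'}$ with $|I'|<|I|$. This proves the inclusion in (a). Moreover, at $s=0$ and for $|I|=i-1\ge1$,

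$$\xi_{Iab}\equiv\nu_b\wedge\nu_{Ia}-\nu_a\wedge\nu_{Ib}\pmod{\mathfrak{so}(J_{i-1})}.\tag{3.10}$$

Assume that $V$ is 2-complete, and let $\mathfrak h$ be the algebra of linear parts. By (3.9) it contains $\mathfrak{so}(J_1)$. Let $j\ge2$. We use the following extension step.

*Suppose that $\mathfrak{so}(F)\subset\mathfrak h$, $\dim F\ge3$, and $x_1\wedge u_1+x_2\wedge u_2\in\mathfrak h$ with independent $x_1,x_2\in F$. Then $\mathfrak{so}(F+\mathbb Ru_1+\mathbb Ru_2)\subset\mathfrak h$.*

To see this, subtract an element of $\mathfrak{so}(F)$ so that $u_1,u_2\perp F$. Bracketing with $\xi\in\mathfrak{so}(F)$ then replaces each $x_i$ by $\xi x_i$. The associative algebra generated by $\mathfrak{so}(F)$ is $\operatorname{End}(F)$, because $(e_1\wedge e_2)(e_2\wedge e_3)=e_1\otimes e_3$ for orthonormal $e_1,e_2,e_3$. Thus $x\wedge u_1$ and $x\wedge u_2$ lie in $\mathfrak h$ for every $x\in F$. For a unit vector $x$, their bracket is $-u_1\wedge u_2$. The step follows.

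If $d\ge3$, this step and (3.10) give $\mathfrak{so}(J_i)\subset\mathfrak h$ for $i=2,\dots,j$ in turn.

If $d=2$, we must first enlarge $J_1$. Let $u_{ab}$ be the component of $\nu_{ab}(0)$ orthogonal to $J_1$. By 2-completeness, $u_{11}$, $u_{12}=u_{21}$ and $u_{22}$ are independent. By (3.10), $\mathfrak h$ contains $\eta_a=\nu_2\wedge u_{a1}-\nu_1\wedge u_{a2}$ for $a=1,2$. Identify $J_1$ isometrically with $\mathbb C$. Bracketing with $\mathfrak{so}(J_1)$ allows us to multiply the first factors by any complex number. So $\mathfrak h$ contains all complex multiples of

$$\bar\nu_2\eta_1-\bar\nu_1\eta_2=1\wedge u,\qquad u=\|\nu_2\|^2u_{11}-2(\nu_1,\nu_2)u_{12}+\|\nu_1\|^2u_{22}\ne0.$$

Hence $\mathfrak{so}(J_1+\mathbb Ru)\subset\mathfrak h$, and the induction starts from this three dimensional space. This proves (a).

For (b), suppose that $p_0\in Z_0(V)$ is a common zero. Put

$$h=\varphi(0)\nu(0)+p_0,\qquad p(s)=h-(h,\nu)\nu,\qquad \psi=\varphi-(h,\nu)=(f-h)/\kappa.$$

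Then $p(0)=p_0$ and $\psi(0)=0$. By assumption $\psi$ vanishes at $0$ to some exact order $q$ with $1\le q\le j$. Let $y_I=\xi_Ip+v_I$. Since $\nabla_ap=-(h,\nu)\nu_a$, (3.9) gives

$$y_{ab}=(\partial_b\psi)\nu_a-(\partial_a\psi)\nu_b,\qquad y_{aI}=\nabla_ay_I-\psi\,\xi_I\nu_a.$$

For $|I|=q-1$ it follows that

$$y_{Iab}(0)=\partial_I\partial_b\psi(0)\,\nu_a(0)-\partial_I\partial_a\psi(0)\,\nu_b(0).$$

Choose $I,b$ with $\partial_I\partial_b\psi(0)\ne0$, and choose $a\ne b$. By 1-completeness this vector is nonzero, which is a contradiction.

Finally, let $V$ be 2-complete. Then $f\notin V+Z_j(H)$ forces $j\ge3$, so $\dim J_j\ge5$. By (a), the pure translations in $\mathfrak g_j$ form a rotation invariant subspace of $J_j$. It is either $J_j$ or zero. If it were zero, $\mathfrak g_j$ would be a graph $\{(\xi,v(\xi))\}$ with $v([\xi,\xi'])=\xi v(\xi')-\xi'v(\xi)$. Whitehead's first lemma [17] states that such a map, from a semisimple Lie algebra to a finite dimensional module, has the form $v(\xi)=-\xi p_0$. This $p_0\in J_j$ would be a common zero. ∎

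### 3.4 Paths under an Envelope

Fix an envelope of order $m\ge1$. A *move* is a pair $(I,\theta)$ with $2\le|I|\le m+1$ and $\theta\in\mathbb R$.

For $K\in\mathbb N$, let $\mathcal C_K$ be the class of $C^{m+1}$ families $\omega$, acting on any Hilbert space, such that

$$\|\partial^\alpha\omega_a(s)\|\le K^{|\alpha|+1}|\alpha|!\qquad\text{for }|s|\le1/K,\quad|\alpha|\le m+1.$$

These classes increase with $K$. If $H$ is $m$-regular, $f\in H$ and $V$ is 1-complete, then (3.8) belongs to some $\mathcal C_K$.

**Lemma 3.** *Let $(I_i,\theta_i)_{i\ge1}$ be any sequence of moves. There are a $C^\infty$ $\rho$-path, times $0=t_0<t_1<\dots\to\infty$ with $s(t_i)=0$, and continuous monotone functions $\vartheta_i$ on $[t_{i-1},t_i]$ running from $0$ to $\theta_i$, with the following property. For any $K$ and any $\omega\in\mathcal C_K$, define*

$$G(0)=\mathrm{Id},\qquad G(t)=\exp\big(\vartheta_i(t)R_{I_i}(0)\big)G(t_{i-1})\quad\text{on }[t_{i-1},t_i].$$

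*For $j\ge K$, the solution of (3.7) with $T(t_j)=\mathrm{Id}$ satisfies*

$$G(t)^{-1}T(t)G(t_j)\to\Xi_j\ \text{in norm},\qquad \|\Xi_j-\mathrm{Id}\|\le e^{2^{-j}}-1,\qquad \int_{t_j}^\infty(1+\|T\|^2)|\dot s|^2dt<\infty.$$

*Proof. Step 1: one loop.* Put $D_aF=\partial_aF+F\omega_a$, so that $\frac d{dt}(F(s)T)=\sum_a\dot s_a(D_aF)(s)T$. Let $\gamma$ be a fixed path on $[0,1]$ starting at $0$, and let $N\le m+1$. Iterating this identity along $\delta\gamma$ gives

$$T(1)=\sum_{q=0}^N\delta^q\sum_{a_1,\dots,a_q}S_{a_1\dots a_q}(\gamma)\,(D_{a_1}\cdots D_{a_q}\mathrm{Id})(0)+O(\delta^{N+1}),$$

uniformly over $\mathcal C_K$, where

$$S_{a_1\dots a_q}(\gamma)=\int_{\tau_1<\dots<\tau_q}d\gamma_{a_1}(\tau_1)\cdots d\gamma_{a_q}(\tau_q).$$

By Chen's identity [14], the series $S(\gamma)=\sum S_{a_1\dots a_q}X_{a_1}\cdots X_{a_q}$ in noncommuting variables is multiplicative under concatenation. Reversing a path inverts its series.

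Let $\gamma_a$ be the unit segment in direction $a$, and define $\gamma_{aI}=\gamma_a\gamma_I\gamma_a^{-1}\gamma_I^{-1}$ by concatenating translates. For $|I|\ge2$ this is a closed polygon. We parametrize it smoothly on $[0,1]$, with pauses at its corners and ends. By induction, $S(\gamma_I)=1+X_I+$ terms of higher degree, where $X_{aI}=[X_a,X_I]$.

Direct calculation gives $[D_a,D_b]F=FR_{ab}$ and $D_a(FR_I)-(D_aF)R_I=FR_{aI}$. Thus, with $N=|I|$, the transport around $\delta\gamma_I^{\pm1}$ is

$$\exp\big(\pm\delta^NR_I(0)\big)+O(\delta^{N+1}).\tag{3.11}$$

During the loop it is $\mathrm{Id}+O(\delta)$.

*Step 2: one move.* Fix a move $(I,\theta)$, a starting time $t'$, and a small $\eta>0$. Put $N=|I|$, $r_I=\max|\gamma_I|$ and $\delta_l=2^{-l}$. Use only indices $l$ with $\delta_l\le\eta$. Let $\Delta_l$ be the length of the bounded interval

$$\{t\ge t':\ r_I\delta_l\le\rho(t)<2r_I\delta_l\}.$$

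Since $N-1\le m$, we have $\sum_l\Delta_l\delta_l^{2N-2}=\infty$.

In this interval perform $n_l=\lfloor\eta\Delta_l\delta_l^{N-2}\rfloor$ loops $\delta_l\gamma_I^{\pm1}$, with the sign of $\theta$. Give each loop the duration $(\eta\delta_l^{N-2})^{-1}$, and rest at the origin at all other times. The path stays under the envelope, and

$$\sum_ln_l\delta_l^N\ge\eta\sum_l\Delta_l\delta_l^{2N-2}-\sum_l\delta_l^N=\infty.$$

We can therefore stop after finitely many loops, shrinking the last one, so that their sizes $\delta$ satisfy $\sum\delta^N=|\theta|$. Then rest for one more unit of time.

A loop in the $l$th interval contributes at most $C\eta\delta_l^N$ to $\int|\dot s|^2$. The total is at most $C\eta(1+|\theta|)$.

Let $\vartheta$ change linearly by $\pm\delta^N$ during each loop and be constant otherwise. The factors (3.11) have norm at most $e^{C\delta^N}$, and $\sum\delta^{N+1}\le\eta|\theta|$. Telescoping their product shows that throughout the move the transport is

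$$\exp\big(\vartheta(t)R_I(0)\big)+O(\eta).$$

The constant depends only on $I$, $\theta$ and $K$.

*Step 3: all moves.* Choose $M_i\ge1$ that bounds $\|G(t)^{\pm1}\|$ during the first $i$ moves, for all $\omega\in\mathcal C_i$. This bound depends only on $i$ and the moves. Perform move $i$ with $\eta$ so small that $|s|\le1/i$ and that two quantities are at most $2^{-i}M_i^{-2}$: the integral $\int|\dot s|^2$ over the move, and the norm of the error $E_i(t)$ of Step 2 for all $\omega\in\mathcal C_i$.

For $\omega\in\mathcal C_K$ and $i>j\ge K$, the operator $\Xi(t)=G(t)^{-1}T(t)G(t_j)$ satisfies

$$\Xi(t)=\big(\mathrm{Id}+G(t)^{-1}E_i(t)G(t_{i-1})\big)\,\Xi(t_{i-1})\qquad\text{on }[t_{i-1},t_i].$$

The first factor is within $2^{-i}$ of the identity. This gives the limit and its bound. It also gives $\|T\|\le C_jM_i$ during move $i$, so the weighted integral is finite. ∎

Apply Lemma 3 to (3.8), starting from a late time $t_j$. Since $\|c\|\le\|T\|$ on $V\oplus\mathbb R$, Lemma 1 applies. The maps $G(t)$ and $T(t)$ are isometries of $V$, so (3.3) yields

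$$\tilde x(t)\to0,\qquad \hat f(t)-\varphi(0)\nu(0)-G(t)p\to0,\qquad p=\Xi_jG(t_j)^{-1}z_\infty.\tag{3.12}$$

Here $p\in Z_0(V)$, because $G(t_i)$ and $T(t_i)$ preserve this space.

**Definition 3.** Enumerate all finite lists of moves with rational $\theta$, each list infinitely often. Follow each list by its inverse, which has the reverse order and opposite signs. The *universal path* $s_\rho$ is the path that Lemma 3 gives for the resulting sequence.

This path depends only on $d$ and $\rho$. Let $\mathcal G$ be the group generated by the maps $\exp(\theta R_I(0))$ over all moves with rational $\theta$. Along $s_\rho$, the curve $G(t)$ stays in the closure of $\mathcal G$ and takes every value in $\mathcal G$ at arbitrarily late times. Consequently,

$$\text{the limit set of }G(t)p\text{ is }\overline{\mathcal Gp}.\tag{3.13}$$

By the closed subgroup theorem, for each finite $j\le m$ the closure of $\mathcal G$ contains a closed subgroup of $SE(J_j)$ whose Lie algebra contains $\mathfrak g_j$.

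### 3.5 The Lower Bound

**Theorem 2.** *Let $d\ge2$, let $\rho$ have order $1\le m\le\infty$, and let $H$ be $m$-regular and 2-complete. Take $V=H$, $f\in H$, and any $A,B,Q,\Gamma$ as in Section 1.1.*

*(a) There is a bounded linear surjection $W:\mathbb R^{n_x}\times H\to Z_0$ such that, on $s_\rho$ and for every initial error $X_0=(\tilde x_0,\tilde f_0)$, the limit set of $\tilde f$ is the whole sphere $\mathbb S(WX_0)$.*

*(b) Given $\epsilon>0$, if the estimator is switched on at a sufficiently late time $t_j$, then (a) holds with $\|WX_0-\Pi_{Z_0}\tilde f_0\|\le\epsilon\|X_0\|$.*

*(c) Suppose that $m<\infty$. A set is the limit set of $\tilde f$ for some $\rho$-path and some initial error if and only if it is a continuum contained in $\mathbb S(g)$ for some $g\in Z_0$.*

*Proof.* The pair $(-\tilde x,\tilde f)$ solves (2.1) with target function zero. On any path from Lemma 3, (3.12) therefore gives

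$$\tilde f(t)-G(t)WX_0\to0,\qquad W=\Xi_jG(t_j)^{-1}\Lambda_j\Phi(t_j).\tag{3.14}$$

Here $\Phi$ is the transition operator of the error equations, and $\Lambda_j$ maps the error at time $t_j$ to $z_\infty$.

By (3.6), $\Lambda_j$ tends in norm to the map $(x,g)\mapsto\Pi_{Z_0}g$. For large $j$, its restriction to $Z_0$ is thus invertible, and so is that of $\Xi_j$. The operator $\Phi(t_j)$ is invertible because the error equations have bounded coefficients. Hence $W$ is onto $Z_0$.

The translation parts in (3.9) now vanish. For finite $m$, Lemma 2(a) shows that the closure of $\mathcal G$ is $SO(J_m)$, whose orbits in $Z_0$ are the spheres $\mathbb S(g)$. For $m=\infty$, the closure contains every $SO(J_j)$. Since $\bigcup_jJ_j$ is dense in $Z_0$, again $\overline{\mathcal Gg}=\mathbb S(g)$. Now (3.13) proves (a).

For (b), omit $\Phi(t_j)$ and use $G(t_j)\Xi_jG(t_j)^{-1}\Lambda_j$ in place of $W$. This operator gives the same spheres, and it tends in norm to $(x,g)\mapsto\Pi_{Z_0}g$.

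In (c), necessity is Theorem 1. Conversely, let $\mathcal K\subset\mathbb S(g)$ be a continuum. If the sphere is a point, take $s\equiv0$ and $X_0=(0,g)$. Otherwise, use compactness and connectedness to choose $g_0,g_1,\dots\in\mathcal K$ such that $\|g_{l+1}-g_l\|\to0$ and every tail is dense in $\mathcal K$.

Chow's theorem [15] states that if some smooth vector fields and their iterated brackets span every tangent space of a connected manifold, then any two points are joined by finitely many integral arcs of those fields. By Lemma 2(a), it applies to the fields $\xi_I(0)$, $2\le|I|\le m+1$, on the cap

$$\{g'\in\mathbb S(g):\|g'-g_l\|<\|g_{l+1}-g_l\|+2^{-l}\}.$$

So finitely many moves lead from $g_l$ to $g_{l+1}$ within this cap. For the concatenated sequence of moves, $G(t)g_0$ has limit set $\mathcal K$. Take the path of Lemma 3 for this sequence, and choose $X_0$ with $WX_0=g_0$ in (3.14). ∎

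For the Gaussian kernel and $m=\infty$, part (b) says that the error returns arbitrarily close to every function that vanishes at the rest point and has a certain norm. That norm is almost $\|\Pi_{Z_0}\tilde f_0\|$. All the while, both $s$ and $\tilde x$ tend to zero.

## 4. Finite Dimensional Approximations

### 4.1 The Criterion for Boundedness

**Theorem 3.** *Let $d\ge2$, let $\rho$ have order $m$, and let $H$ be $m$-regular. Let $f\in H$, and let $H_n\subset H$ be finite dimensional and 1-complete. The following hold for all $A,B,Q,\Gamma$ as in Section 1.1 and all initial conditions.*

*(a) If $f\in H_n+Z_m(H)$, then $\hat f_n$ is bounded on every $\rho$-path.*

*(b) Otherwise $\hat f_n$ is unbounded on $s_\rho$, although $\tilde x_n\to0$. If $H_n$ is also 2-complete, the limit set of $\hat f_n$ is a whole translate of $J_m(H_n)$.*

*Proof.* In (a), choose $h\in H_n$ with $f-h\in Z_m(H)$. For finite $m$, (3.1) shows that $(f-h)(s(\cdot))\in L^2$. For $m=\infty$ we have $f=h$. In both cases (2.2) gives boundedness.

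In (b), 1-completeness forces $m\ge2$. If $m$ is finite, put $j=m$. If $m=\infty$, the spaces $Z_j(H_n+\mathbb Rf)$ are finite dimensional and decrease to zero, so we can choose a finite $j$ for which this space is zero. In either case $f\notin H_n+Z_j(H)$ and $J_j(H_n)=J_m(H_n)$.

By (3.12) and (3.13), $\tilde x_n\to0$ and the limit set of $\hat f_n$ is $\varphi(0)\nu(0)+\overline{\mathcal Gp}$ for some $p\in Z_0(H_n)$. Suppose that $\mathcal Gp$ were bounded. The center of the smallest ball of $Z_0(H_n)$ containing it would be fixed by $\mathcal G$. It would then be a common zero of the fields $R_I(0)$, contrary to Lemma 2(b).

If $H_n$ is 2-complete, the same lemma shows that the closure of $\mathcal G$ is $SE(J_m(H_n))$. Hence $\overline{\mathcal Gp}=p+J_m(H_n)$. ∎

Two consequences give the last column of the table.

- If $m<\infty$ and $H$ is $m$-complete, a 1-complete space $H_n$ gives bounded estimates for all $f\in H$ and all $\rho$-paths exactly when it is $m$-complete. This requires $n\ge\binom{d+m}{d}$.
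- If $m=\infty$, take any sequence of finite dimensional 1-complete spaces $H_n$ and any $f\in H\setminus\bigcup_nH_n$. On the single path $s_\rho$,
$$\sup_{t\ge0}\|\hat f(t)-\hat f_n(t)\|=\infty\qquad\text{for every }n.$$

Thus the finite horizon in [1, Theorem 4] cannot be removed.

### 4.2 Convergence of Finite Dimensional Approximations

Let $\Pi_n=\Pi_{H_n}$, and let $\mathcal P_n(s)=\|(\mathrm{Id}-\Pi_n)k_s\|$ be the power function. The next estimate has the form of [4, Theorem 2] without its exponential factor. The proof is a standard energy argument, which we include to supply upper bounds that match our examples. Inequality (4.1) holds on any domain.

**Theorem 4.** *Let $f\in H$, $\hat x_n(0)=\hat x(0)$ and $\hat f_n(0)=\Pi_n\hat f(0)$. On every continuous path,*

$$|\hat x(t)-\hat x_n(t)|+\|\hat f(t)-\hat f_n(t)\|\le\|(\mathrm{Id}-\Pi_n)\hat f(0)\|+C\Big(\int_0^t\mathcal P_n(s(\tau))^2d\tau\Big)^{1/2},\tag{4.1}$$

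*where $C$ is independent of $n$, $t$ and the path.*

*Suppose further that $\rho$ has order $m<\infty$, that $H$ is $m$-regular, that $\Pi_n\to\mathrm{Id}$ strongly, and that each $H_n$ contains $\partial^\alpha k_0$ for $|\alpha|\le m$. Then the approximations converge uniformly on $[0,\infty)$ along every $\rho$-path.*

*Proof.* Put $\bar x=\tilde x_n-\tilde x$, $\bar f=\hat f_n-\Pi_n\hat f$ and $r(t)=((\mathrm{Id}-\Pi_n)\hat f(t))(s(t))$. Then

$$\dot{\bar x}=A\bar x+B(r-\bar f(s)),\qquad \dot{\bar f}=(B^TP\bar x)\Pi_nk_s,$$

with zero initial values. The calculation in (2.2) gives $|\bar x|^2+\|\bar f\|^2\le C\int_0^tr^2$. Here $|r|\le\mathcal P_n(s)\|\hat f\|$, and $\hat f$ is bounded independently of the path.

The remaining component satisfies $\|(\mathrm{Id}-\Pi_n)\dot{\hat f}\|=|e|\,\mathcal P_n(s)$, and $\|e\|_{L^2}$ is also bounded independently of the path. This proves (4.1).

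Under the further assumptions, $\mathcal P_n(s)\le\|\Pi_{Z_m}k_s\|\le C|s|^{m+1}$. Dominated convergence gives $\int_0^\infty\mathcal P_n(s(\tau))^2d\tau\to0$. ∎

## 5. Road Profiles on a Closed Track

The numerical examples in [1] concern a closed track, and the synthetic example uses $n=10,20,\dots,100$ basis functions. On a track, drift needs no specially designed loops. It is enough to go around slowly with an even number of basis functions.

Let $\Omega=\mathbb R/\ell\mathbb Z$, and let $s(t)\in\mathbb R$ denote the distance traveled.

**Theorem 5.** *Let $H_n$ be an $n$-dimensional space of Lipschitz functions on $\Omega$ without a common zero, with any inner product. There is a seminorm $\lambda_n$ on the Lipschitz functions with the following property. Let $f$ be Lipschitz, and let $s$ be $C^1$, nondecreasing and unbounded, with $s(0)=0$ and $\delta=\limsup_{t\to\infty}\sqrt t\,\dot s(t)<\infty$. Then every solution of (2.1) with $V=H_n$ satisfies*

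$$\limsup_{t\to\infty}\left|\frac{\|\hat f_n(t)\|}{s(t)}-\lambda_n(f)\right|\le C\delta,\qquad \limsup_{t\to\infty}|\tilde x_n(t)|\le C\delta,$$

*where $C$ is independent of the path and of the initial condition.*

*If $n$ is even, there is a nonzero $\chi_n\in L^\infty(0,\ell)$ such that $\lambda_n(f)\ge|\int_0^\ell f\chi_n\,ds|$ for all Lipschitz $f$.*

*Proof.* We use Section 3.2 with $t_0=0$. By (2.2) with $h=0$,

$$\|c+z\|\le\|\hat f_n\|\le C\sqrt t+O(1).$$

Hence $\limsup|u|\le C\delta$ in (3.4), and (3.5) gives $\limsup|Y|\le C\delta$. Since $\|\dot z\|\le C|\zeta|\dot s$, we obtain $\limsup\|z\|/s\le C\delta$. By (3.3), $\|\hat f_n\|=\|c+z\|+O(1)$. It remains to find the growth of $c$.

The quantities $U$, $c$ and $T$ depend only on the distance traveled, so we write them as $U[s]$, $c[s]$ and $T[s]$. Periodicity gives $T[s+\ell]=T[s]T[\ell]$. Let $F$ be the space of vectors in $\nu(0)^\perp$ fixed by $U[\ell]$. Summing a geometric series on its orthogonal complement gives

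$$T[\ell]^N0=\sum_{i=1}^NU[\ell]^ic[\ell]=N\,\Pi_Fc[\ell]+O(1).$$

Therefore $\|c[s]\|=\|T[s]0\|=\lambda_n(f)s+O(1)$, where $\lambda_n(f)=\|\Pi_Fc[\ell]\|/\ell$. This is a seminorm because $c[\ell]$ is linear in $f$.

Now let $n$ be even. The operator $U[\ell]$ has determinant one and fixes $\nu(0)$. It is thus a rotation of the odd dimensional space $\nu(0)^\perp$, and so $F$ contains a unit vector $g$. We have

$$\lambda_n(f)\ge\frac{|(c[\ell],g)|}{\ell}=\Big|\int_0^\ell f\chi_n\,ds\Big|,\qquad \chi_n(s)=\frac{(\nu'(s),U[s]g)}{\ell\,\kappa(s)}.$$

Since $U[s]g\perp\nu(s)$, its derivative is $-(\nu',U[s]g)\nu$. If $\chi_n$ vanished almost everywhere, then $U[s]g=g$, and hence $g\perp\nu(s)$, for all $s$. The function $g$ would vanish identically, which is a contradiction. ∎

Let $n$ be even, and let $f$ lie outside the hyperplane $\int f\chi_n=0$.

**A coasting vehicle.** A vehicle that slows under quadratic drag, $\ddot s=-\dot s^2$ with $\dot s(0)=1$, travels $s=\log(1+t)$. Here $\delta=0$, so

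$$\tilde x_n(t)\to0,\qquad \|\hat f_n(t)\|\sim\lambda_n(f)\log t.$$

The plant is autonomous, there is no noise, and every point of the road is visited infinitely often. Yet the estimated road grows in proportion to the number of laps.

**The fastest drift.** For $s=2\delta(\sqrt{1+t}-1)$ with small $\delta>0$, Theorem 5 gives $\liminf\|\hat f_n(t)\|/\sqrt t>0$. If $f\in H$, the infinite dimensional estimate is bounded, so $\|\hat f-\hat f_n\|$ has exact order $\sqrt t$. The growth in time allowed by (4.1) is attained.

These conclusions apply to even dimensional spans of Gaussians on a circle and of continuous periodic B-splines. They hold in exact arithmetic, so a well conditioned Gram matrix does not prevent the drift.

## 6. Conclusions

For sufficiently regular kernels and freely prescribed paths that come to rest in dimension at least two, one number governs the worst case behavior of the RKHS embedding method: the order $m$ of the envelope. Under the stated completeness assumptions we have determined (1) the largest limit sets of the function error, and all of them when $m$ is finite, (2) the exact condition for boundedness of finite dimensional approximations, and (3) a single path on which the worst case occurs. For finite $m$, adding the kernel derivatives through order $m$ at the rest point restores approximation that is uniform in time.

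It remains open which of these limit sets occur for the single input plant with $s=x$, and what replaces the thresholds when the kernel has fewer derivatives than Definition 2 requires.
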